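# The computational threshold of sampled functional PCA in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** PCA of sampled functions can be done optimally by an eigenvalue computation when the component lies in a Hilbert ball, whereas optimal estimation is believed to be intractable when the component is sparse. We determine what happens for an arbitrary norm and an arbitrary sampling operator. To the convex body $\mathcal K\subset\mathbb R^m$ of sampled components we attach a geometric quantity $\omega_p(\mathcal K)$, the least $L^p$ norm of the inner product of two i.i.d. unit vectors in $\mathcal K$. In the single-spiked model with signal-to-noise ratio $\theta$, the critical sample size is $(\theta\omega_p)^{-2}$. Below it, polynomials of degree about $p$ can neither detect nor estimate the component. Above it, an estimator that runs in time $m^{O(p)}$, after a data-independent precomputation, reduces PCA to ordinary regression over $\mathcal K$, and recovers the component outright when $\theta\le1$. The two bounds agree up to a constant dilation of $\mathcal K$ and factors polynomial in $p$ and logarithms. We deduce a dichotomy: up to subpolynomial factors, a Banach space has no statistical–computational gap in this threshold under any sampling operator if and only if its dual has cotype index two.

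## 1. Introduction

When curves are observed at many points and in substantial noise, their principal components can be estimated only by exploiting prior structure. Amini and Wainwright [3] gave a general formulation of this problem, in which the components lie in a ball of a Hilbert space and are seen through a bounded linear sampling operator. They showed that a regularized eigenvalue problem attains the minimax rates for time and frequency sampling. They also noted what separates their setting from sparse PCA: a Hilbert ball is sampled into an ellipsoid.

This distinction has computational consequences. A $k$-sparse component can be found from about $k$ samples by exhaustive search, but the known efficient methods need about $k^2$ samples when $k^2$ is less than the dimension [2, 11, 17]. There is strong evidence that this loss is unavoidable [6, 7, 13]. Ellipsoids and $\ell_1$-balls are only two shapes among many, however. Once the function space is allowed to be a Banach space, every symmetric convex body $\mathcal K\subset\mathbb R^m$ arises as the set of sampled components.

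This paper asks how many samples an efficient method needs for an arbitrary such body. The answer is expressed through the quantity
$$
\omega_p(\mathcal K)=\min_\mu\Big(\iint\langle z,z'\rangle^p\,d\mu(z)\,d\mu(z')\Big)^{1/p},\qquad p=2,4,6,\dots, \tag{1}
$$
where $\mu$ ranges over probability measures on the unit vectors in $\mathcal K$. Let $n$ be the number of curves and $\theta$ the signal-to-noise ratio. We prove three results.

- If $n\theta^2$ exceeds $\omega_p(4\mathcal K)^{-2}$ by a factor polynomial in $p$ and logarithms, then an estimator running in time $m^{O(p)}$ reduces PCA to regression over $\mathcal K$. For $\theta\le1$ it recovers the component directly (Theorem 1 and Corollary 1).
- If $n\theta^2\le(2p\,\omega_p(\mathcal K))^{-2}$, then polynomials of degree $p$ cannot detect the component, and polynomials of degree $p-2$ cannot estimate it (Theorem 2).
- The Banach spaces for which efficient estimation needs essentially no more samples than unrestricted estimation, whatever the sampling operator, are exactly those whose dual has cotype index two (Theorem 3).

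Theorem 1 is the main contribution. It is a familiar fact that a prior with small overlaps defeats low-degree tests. Theorem 1 is a converse: for a symmetric convex constraint, the absence of such a prior yields a recovery algorithm. In particular, detection and recovery have the same low-degree threshold for $\theta\le1$, up to the factors above. Such a statement cannot be taken for granted, since it fails for the nonnegative signals of the planted submatrix problem [25].

Without computational constraints, structured PCA is well understood in terms of metric entropy; see Cai, Li and Ma [9]. Computational results have been obtained for particular families. Projected power methods have been analyzed for cones [12] and for generative models [20], given a suitable initial vector. Wang, Lou and Pananjady [27] asked whether the algorithms and barriers of sparse PCA extend to other structures. They proved local convergence for unions of subspaces, and gave complete algorithms with evidence of hardness for path and tree sparsity. For priors with independent coordinates, Montanari and Wein [22] matched low-degree estimators with message passing. We know of no earlier algorithm and lower bound that match for a general convex constraint.

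The role of Banach space geometry has been studied more fully in regression. Donoho, Liu and MacGibbon [14] showed that linear estimators are nearly optimal over quadratically convex orthosymmetric sets. Neykov [23] gave efficient, nearly minimax estimators for a class of type-2 bodies, together with evidence that regression over a general symmetric body can be hard. Our results isolate the additional obstacle that arises in PCA because the scores are unobserved.

Several of our tools are borrowed. The low-degree framework is that of [16, 18], and its connection with overlaps is developed in [4, 5, 18]. The testing half of Theorem 2 is a routine application of it, and the estimation half uses a Jensen argument of Schramm and Wein [25]. The integral in (1) is the $p$-frame potential [15]. The estimator uses Gaussian cloning [8], a refinement scheme similar to those used for $\ell_p$ regression [1], and a final step modeled on the Dantzig selector [10]. The new ingredients are a way of learning a quadratic kernel from the data (Lemma 4) and a descent method that can stall only by revealing a better direction (Lemma 7).

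Section 2 sets up the model and gives a dual description of $\omega_p$. Section 3 defines the estimator. Section 4 states the main results and their consequences for particular constraints. Sections 5 and 6 contain the proofs, and Section 7 discusses limitations.

*Notation.* We write $\mathbb S$ for the Euclidean unit sphere of $\mathbb R^m$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm of a matrix or tensor. For an array, $\|\cdot\|_p$ is the entrywise $\ell_p$ norm. We set $[v]=v/\|v\|_2$, with $[0]$ an arbitrary unit vector. The letter $g$ denotes a standard Gaussian vector, and $C$ a universal constant whose value may change. Throughout, $p\ge2$ is even.

## 2. Background and problem set-up

### 2.1. Functional model and observations

Let $\mathcal X$ be a real Banach space of functions, and let $\Phi:\mathcal X\to\mathbb R^m$ be a bounded surjective linear map. We observe
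$$
y_i=s\beta_i\,\Phi f^*+\sigma w_i,\qquad i=1,\dots,n,
$$
where $\beta_i\sim N(0,1)$ and $w_i\sim N(0,I_m)$ are independent, and $\|f^*\|_{\mathcal X}\le\rho$. When $\mathcal X$ is a Hilbert space, this is the one-component model of [3].

We normalize $z^*=\Phi f^*$ to have unit Euclidean norm, and treat $s$ and $\sigma$ as known. Put $\theta=s^2/\sigma^2$. After division by $\sigma$, the data form the $m\times n$ matrix
$$
Y=\sqrt\theta\,z^*\beta^T+W, \tag{2}
$$
where $W$ has independent standard Gaussian entries.

Let $\mathcal K$ be the closure of $\{\Phi f:\|f\|_{\mathcal X}\le\rho\}$. It is the unit ball of a norm $\|\cdot\|_{\mathcal K}$ on $\mathbb R^m$. The parameter set is $\mathcal K\cap\mathbb S$, which we assume is nonempty. We estimate $z^*$, up to sign. Passing from $z^*$ to $f^*$ is a deterministic interpolation problem, which we do not discuss.

### 2.2. Geometric quantities

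We call $\omega_p(\mathcal K)$ the *$p$-coherence* of $\mathcal K$. It is nondecreasing in $p$ and nonincreasing in $\mathcal K$. Since $\omega_2$ is the Hilbert–Schmidt norm of a matrix with trace one, $m^{-1/2}\le\omega_p\le1$.

A *$p$-frame* is a finite family $A=\{a_1,\dots,a_M\}\subset\mathbb R^m$ such that
$$
\Big\|\sum_i a_i^{\otimes p}\Big\|_{\rm HS}^2=\sum_{i,j}\langle a_i,a_j\rangle^p\le1 .
$$
It defines the seminorm $\|h\|_A=(\sum_i\langle a_i,h\rangle^p)^{1/p}$. By the Cauchy–Schwarz inequality, $\|h\|_A\le\|h\|_2$. We say that $A$ has *margin* $\omega>0$ on $\mathcal K$ if $\|h\|_A^2\ge\omega$ for all $h\in\mathcal K\cap\mathbb S$.

**Lemma 1.** *The largest margin of a $p$-frame on $\mathcal K$ is $\omega_p(\mathcal K)$. It is attained with $M\le m^p$. The minimum in (1) is attained by a finitely supported measure.*

*Proof.* For a measure $\mu$, put $T_\mu=\int z^{\otimes p}d\mu$. The double integral in (1) equals $\|T_\mu\|_{\rm HS}^2$. If $A$ has margin $\omega$, then
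$$
\omega^{p/2}\le\Big\langle\sum_i a_i^{\otimes p},T_\mu\Big\rangle\le\|T_\mu\|_{\rm HS}
$$
for every $\mu$. Hence $\omega\le\omega_p$.

The tensors $T_\mu$ form the convex hull of the compact set $\{h^{\otimes p}:h\in\mathcal K\cap\mathbb S\}$. Let $T_*$ be its point of least norm, so that $\|T_*\|_{\rm HS}=\omega_p^{p/2}$. Optimality gives $\langle T_*,h^{\otimes p}\rangle\ge\|T_*\|^2_{\rm HS}$ for all $h\in\mathcal K\cap\mathbb S$. By Carathéodory's theorem for cones, $T_*/\|T_*\|_{\rm HS}=\sum_{i\le M}a_i^{\otimes p}$ with $M\le m^p$. This frame has margin $\omega_p$. ∎

The minimizing measure thus serves two purposes. It is the prior in our lower bound, and its rescaled atoms form the frame in our estimator.

## 3. Estimator and implementation

### 3.1. The estimator

The inputs are a tolerance $\delta\in(0,1/2]$ and a $p$-frame $A$ with margin $\omega$ on $(2/\delta)\mathcal K$. Set
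$$
\ell=\log\frac{np}{\delta\omega},\qquad \lambda_j=36\cdot2^j\sqrt\ell,\qquad T=\Big\lceil20p\log\frac{400}{\delta\sqrt\omega}\Big\rceil,
$$
and let $J$ be the least nonnegative integer with $\lambda_J\ge n^{1/4}$.

We first split the data into $N$ copies, where $N$ is the number consumed by the steps below. Append $N-1$ independent standard Gaussian matrices to $Y$, and mix the $N$ matrices by an orthogonal matrix whose first column has all entries $N^{-1/2}$. Each resulting matrix has the form
$$
\mathsf Y=x\xi^T+\mathsf W,\qquad x=\kappa z^*,\quad\kappa^2=\frac{\sqrt n\,\theta}{N},\quad\xi=n^{-1/4}\beta, \tag{3}
$$
and the noise matrices $\mathsf W$ are independent and standard Gaussian. Every use of the data below takes a fresh copy.

To *select* from a finite list $\mathcal E$ of unit vectors means to take one fresh copy and return a maximizer of $\|\mathsf Y^Te\|_2$ over $e\in\mathcal E$. A *pass* builds such a list in three steps.

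**Step 1: learning a kernel.** Using $2(p-1)$ copies, form
$$
H=\sum_{i,j}a_ia_j^T\prod_{r=1}^{p-1}\big\langle\mathsf Y_{2r-1}^Ta_i,\mathsf Y_{2r}^Ta_j\big\rangle .
$$
Let $Q$ be the positive part of $(H+H^T)/2$, scaled so that $\|Q\|_{\rm HS}=1$. If the positive part is zero, take $Q=I_m/\sqrt m$.

**Step 2: smoothed power iteration.** Draw $b_0$ uniformly from the unit sphere of $\mathbb R^n$. For $k=1,\dots,\lceil\ell\rceil$, use two copies to compute
$$
e_k=[Q\mathsf Yb_{k-1}],\qquad b_k=[\mathsf Y'^{\,T}e_k].
$$
Initialize $\mathcal E=\{e_{\lceil\ell\rceil}\}$.

**Step 3: doubling.** For $j=0,\dots,J-1$, carry out the following stage. Select $e$ from $\mathcal E$, and set
$$
b=[\mathsf Y^Te],\qquad R=40\lambda_j^2,\qquad L_k=10\lambda_j\kappa\,\exp\{-k/(20p)\},\qquad u_0=0 .
$$
For $k=0,\dots,T-1$, use $p-1$ copies to form
$$
V_k=\sum_ia_i\prod_{r=1}^{p-1}\langle a_i,\mathsf Y_rb-u_k\rangle,
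$$
and compute
$$
v_k\in\arg\max\big\{\langle V_k,v-u_k\rangle:\ \|v\|_2\le R,\ \|v-u_k\|_A\le L_k\big\}. \tag{4}
$$
If $\langle V_k,v_k-u_k\rangle\ge L_k^p/2$, put $u_{k+1}=u_k+(v_k-u_k)/(4p)$. Otherwise put $u_{k+1}=u_k$. In either case $\|u_{k+1}\|_2\le R$, so (4) remains feasible. After the last iteration, compute
$$
\hat t\in\arg\min\big\{\|v\|_{\mathcal K}:\ \|v-u_T\|_A\le L_T\big\}, \tag{5}
$$
and add $[v_0],\dots,[v_{T-1}]$ and $[\hat t\,]$ to $\mathcal E$.

The estimator $\hat e$ is obtained by running $\lceil\ell\rceil$ independent passes, merging their lists, and selecting once more.

To see the purpose of Step 3, note that $\mathsf Yb$ is a noisy observation of a multiple $t$ of $z^*$. The vector $V_k$ is an unbiased estimate of the negative gradient of $u\mapsto\|t-u\|_A^p/p$. The stage therefore tries to approximate $t$ in the seminorm $\|\cdot\|_A$, while staying in a Euclidean ball on which the gradient noise is harmless. If it succeeds, the margin condition turns (5) into a Euclidean estimate. If the ball blocks the descent, its outer normal is better aligned with $z^*$ than $e$ was.

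### 3.2. Implementation details

The estimator performs $O(\ell)$ eigendecompositions, solves $O(p\ell^3)$ convex programs of the forms (4) and (5), and uses a further $\mathrm{poly}(M,m,n,p,\ell)$ arithmetic operations. Approximate solutions suffice, as explained at the end of Section 5.3. The body $\mathcal K$ enters only through (5), which requires the ability to evaluate its norm.

With the frame of Lemma 1, the cost is $m^{O(p)}\mathrm{poly}(n,\ell)$. This is what we mean by time $m^{O(p)}$. The explicit frames in Section 4.1 have $M\le m$, so they give polynomial time even when $p$ grows.

The frame depends on $\mathcal K$ but not on the data, and we do not count the cost of finding it. Some such knowledge of $\mathcal K$ is needed. If $\mathcal K$ is the convex hull of $\pm z^*$ and a ball of radius $1/10$, evaluations of its norm reveal nothing until one queries a direction that is already correlated with $z^*$.

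## 4. Main results

### 4.1. Achievable sample sizes

**Theorem 1.** *There are universal constants $c_0,c_1$ with the following property. Let $\mathcal K$ be any symmetric convex body, let $\delta\in(0,1/2]$, and let $A$ be a $p$-frame with margin $\omega$ on $(2/\delta)\mathcal K$. In particular, one may take $\omega=\omega_p((2/\delta)\mathcal K)$. If*
$$
\delta^2\sqrt n\,\theta\,\omega\ \ge\ c_0\,p^4\ell^7, \tag{6}
$$
*then for every $z^*\in\mathcal K\cap\mathbb S$,*
$$
\mathbb P\Big[\langle\hat e,z^*\rangle^2\ge\min\{1-\delta,\ 1/\theta\}\Big]\ge1-\frac{c_1}n .
$$

**Remarks.** (a) The dimension $m$ enters (6) only through $\omega$. We have not optimized the powers of $p$ and $\ell$.

(b) For $\theta\le1$, the theorem gives recovery to any prescribed accuracy. For $\theta>1$, it gives a direction along which the signal is at least as strong as the noise. This is enough to estimate the scores, and leads to the following reduction.

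**Corollary 1 (Reduction to regression).** *Suppose that (6) holds with $\delta=1/2$ and with $\theta/3$ in place of $\theta$. Put $\nu^2=1/(9n\theta\min\{\theta,1\})$, and let $\psi:\mathbb R^m\to\mathbb R^m$ be any regression estimator satisfying*
$$
\sup_{z\in\mathcal K}\mathbb E\|\psi(z+\nu g)-z\|_2^2\le\mathcal R .
$$
*Then one run of the estimator and one evaluation of $\psi$ produce a unit vector $\hat z$ such that*
$$
\mathbb E\|\hat z\hat z^T-z^*z^{*T}\|_{\rm HS}^2\le C(\mathcal R+1/n).
$$

For $\theta\ge1$, the variance $\nu^2$ is of the order that one would obtain if the scores $\beta_i$ were revealed. Above the threshold, therefore, the unknown scores change the effective noise level only by a constant factor.

#### 4.1.1. Consequences for Hilbert balls

Suppose that $\mathcal X$ is a Hilbert space. Then $\mathcal K$ is an ellipsoid with squared semi-axes $\rho^2\hat\mu_j$, where $\hat\mu_1\ge\hat\mu_2\ge\cdots$ are the eigenvalues of $\Phi\Phi^*$.

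If $32\rho^2\hat\mu_{d+1}\le1$, the leading $d$ unit eigenvectors, multiplied by $d^{-1/4}$, form a 2-frame with margin $1/(2\sqrt d)$ on $4\mathcal K$. If $\rho^2\hat\mu_d\ge1$, the uniform measure on the unit sphere of their span gives $\omega_p(\mathcal K)\le\sqrt{p/d}$.

Thus for $\hat\mu_j\asymp j^{-2\alpha}$, the critical value of $n\theta^2$ is $\min\{\rho^{1/\alpha},m\}$, and $p=2$ suffices. Under time sampling, $\theta$ is proportional to $m$. Corollary 1 with a truncated series estimator then returns the rate $(mn)^{-2\alpha/(2\alpha+1)}$ of [3], up to the additive term $1/n$.

#### 4.1.2. Consequences for symmetric norms

Call a unit vector *$k$-flat* if it has exactly $k$ nonzero entries, all of the same magnitude.

**Corollary 2.** *Suppose that $\mathcal K$ is invariant under permutations and sign changes of the coordinates, and contains a $k$-flat vector. Let $\bar k$ be the largest integer such that $\sqrt{\log(em)}\,\mathcal K$ contains a $\bar k$-flat vector. Then*
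$$
\max\Big\{\frac1{\sqrt m},\ \frac{m^{-1/p}}{\bar k\log(em)}\Big\}\le\omega_p(\mathcal K)\le\sqrt{\frac pm}+\frac pk . \tag{7}
$$
*The upper bound holds for every body that contains all $k$-flat vectors.*

*Proof.* Let $h\in\mathcal K\cap\mathbb S$ have ordered magnitudes $h_{(1)}\ge h_{(2)}\ge\cdots$. Since $\sum_{j\le m}1/j\le\log(em)$, some $j$ satisfies $jh_{(j)}^2\ge1/\log(em)$. Invariance and convexity give $j\le\bar k$. Hence $\|h\|_\infty^2\ge1/(\bar k\log(em))$. The coordinate vectors multiplied by $m^{-1/(2p)}$ form a $p$-frame, and Lemma 1 gives the lower bound.

For the upper bound, take $z,z'$ independent and uniform on the $k$-flat vectors. Then $k\langle z,z'\rangle$ is a sum of $D$ random signs, where $D$ is hypergeometric with mean $k^2/m$. The factorial moments of $D$ are at most those of a Poisson variable with the same mean, so $\mathbb ED^{r}\le(k^2/m+r)^r$. Khintchine's inequality completes the proof. ∎

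With $p\asymp\log m$, this recovers the threshold $\min\{k^2,m\}$ of sparse PCA [11, 13] and extends it to every symmetric norm, up to logarithms. It also shows why higher $p$ is needed: every $\ell_1$-ball of radius at least one has $\omega_2=m^{-1/2}$.

### 4.2. Lower bounds

Let $\mathbb E_\mu$ denote expectation under (2) with $z^*\sim\mu$. Let $\mathbb E_0$ denote expectation when $Y=W$.

**Theorem 2.** *Let $\mu$ attain the minimum in (1), and suppose that $\varepsilon:=\sqrt n\,\theta\,\omega_p(\mathcal K)\le1/(2p)$.*

(a) *Every real polynomial $F$ of degree at most $p$ satisfies*
$$
|\mathbb E_\mu F(Y)-\mathbb E_0F(Y)|\le2\varepsilon\sqrt{\operatorname{Var}_0F(Y)} .
$$

(b) *Every matrix-valued polynomial $F$ of degree at most $p-2$ satisfies*
$$
\mathbb E_\mu\|F(Y)-z^*z^{*T}\|_{\rm HS}^2\ge1-5\,\omega_p(\mathcal K)^2 .
$$

The zero estimator has risk one, so part (b) says that polynomials gain almost nothing over it when $\omega_p$ is small. The coefficients of $F$ may depend on $\mathcal K$ in any way, just as the frame does.

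Theorems 1 and 2 can be combined without reference to $\omega_p$. Suppose that at sample size $n_0$, for each prior on $4\mathcal K\cap\mathbb S$, some polynomial of degree $p$ shifts its mean by more than one null standard deviation. Then $\sqrt{n_0}\,\theta\,\omega_p(4\mathcal K)>1/(2p)$. Hence Theorem 1 and Corollary 1 apply with $n_0\cdot\mathrm{poly}(p,\log(mn_0))$ samples.

### 4.3. Spaces without a computational gap

Recall that a normed space has *cotype* $q\ge2$, with constant $C_q$, if
$$
\Big(\sum_i\|\phi_i\|^q\Big)^{1/q}\le C_q\Big(\mathbb E\Big\|\sum_i\epsilon_i\phi_i\Big\|^2\Big)^{1/2}
$$
for all finite families $(\phi_i)$, where the $\epsilon_i$ are independent random signs. Its *cotype index* is the infimum of such $q$, or $\infty$ if there are none.

**Theorem 3.** *Let $\mathcal X$ be infinite-dimensional, let $q_*$ be the cotype index of $\mathcal X^*$, and let $\theta\le1/2$.*

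(a) *If $q_*=2$, there are numbers $\tau_m=m^{o(1)}$, depending only on $\mathcal X$, such that the following holds for every $\Phi$ and $\rho$. Whenever $\sqrt n\,\theta\,\omega_2(\mathcal K)\le1/10$, every measurable unit-vector estimator $\tilde e$ satisfies*
$$
\inf_{z^*\in\tau_m\mathcal K\cap\mathbb S}\mathbb E\langle\tilde e,z^*\rangle^2\le C\omega_2(\mathcal K).
$$
*If $\mathcal X^*$ has cotype 2, one may take $\tau_m=O(\log 2m)$.*

(b) *If $q_*>2$, then for every $m$ there are $\Phi$ and $\rho$ such that $\omega_p(\mathcal K)\le2p/\sqrt m$ for all $p$. For this body and every $\tau\ge1$, exhaustive search achieves $\langle\tilde e,z^*\rangle^2\ge1/2$ with probability at least $1-1/m$, uniformly over $z^*\in\tau\mathcal K\cap\mathbb S$, as soon as*
$$
n\theta^2\ge C(8\tau)^{\chi}\sqrt m\log(em),\qquad\text{where }1/\chi=1/2-1/q_*.
$$

In case (a), the polynomial-time estimator with $p=2$ needs the least possible sample size, up to logarithms and the dilation of $\mathcal K$. In case (b), about $\sqrt m$ samples suffice statistically for fixed $\theta$, even after any subpolynomial dilation. Yet the failures in Theorem 2 persist until $n\theta^2$ is of order $m/p^4$.

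For example, the Sobolev spaces $W^{k,q}[0,1]$ of integer order fall under (a) when $2\le q\le\infty$, and under (b) when $1\le q<2$.

## 5. Proof of achievable sample sizes

### 5.1. Preliminaries

By the choice of $c_1$, we may assume that $n$ exceeds a large universal constant. Then $J\le\ell$ and $T\le Cp\ell$. It follows that $4\le N\le Cp^2\ell^3$, and that every list has at most $\exp(2\ell)$ elements. Condition (6) gives
$$
\Omega:=\delta^2\kappa^2\omega\ge c_0'\,p^2\ell^4, \tag{8}
$$
where $c_0'$ can be made as large as we wish by enlarging $c_0$.

For $g\in\mathbb R^n$, we use the bound [19]
$$
\mathbb P\big[-2\sqrt{nu}\le\|g\|_2^2-n\le2\sqrt{nu}+2u\big]\ge1-2\exp(-u). \tag{9}
$$
By (9), with probability at least $1-2\exp(-n/16)$,
$$
\zeta:=\|\xi\|_2^2\in[\sqrt n/2,\ 2\sqrt n].
$$
We fix such a $\beta$. The copies are then independent, and each probability below is conditional on all earlier steps.

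For $h\in\mathbb R^m$, define the arrays $G_{ij}=\langle a_i,a_j\rangle$ and $U_{ij}=\langle a_i,h\rangle\langle a_j,h\rangle$. They satisfy
$$
\|G\|_p\le1,\qquad\|U\|_p=\|h\|_A^2 . \tag{10}
$$
The moment bounds for $H$ and $V_k$ will follow from (10) and Hölder's inequality.

We measure progress by $\lambda(\mathcal E)=\max_{e\in\mathcal E}|\langle e,x\rangle|$.

**Lemma 2.** *If $\lambda:=\lambda(\mathcal E)\ge\lambda_0$, then with probability at least $1-n^{-2}$ the selected vector $e$ satisfies*
$$
\langle e,x\rangle^2\ge\lambda^2-\tfrac34\lambda_0\lambda\ge\lambda^2/4 .
$$

*Proof.* For each $e\in\mathcal E$ we have $\mathsf Y^Te=\langle e,x\rangle\xi+g$. Take $u=5\ell\le\lambda_0^2/256$. By (9) and the Gaussian tail bound, with probability at least $1-4\exp(-u)$,
$$
\Big|\frac{\|\mathsf Y^Te\|_2^2-n}{\zeta}-\langle e,x\rangle^2\Big|\le4\lambda\sqrt u+8u\le\tfrac38\lambda_0\lambda .
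$$
A union bound over the list proves the claim. ∎

**Lemma 3.** *Let $e$ be a unit vector with $\lambda=|\langle e,x\rangle|$, and put $\gamma=\langle[\mathsf Y^Te],\xi\rangle$. With probability at least $1-2\exp(-\lambda^2\sqrt n/16)-2\exp(-n/16)$,*
$$
\tfrac18\min\{\lambda,n^{1/4}\}\le|\gamma|\le5\min\{\lambda,n^{1/4}\}.
$$

*Proof.* Up to sign, $\mathsf Y^Te=\lambda\xi+g$. With the stated probability, $|\langle g,\xi\rangle|\le\lambda\zeta/2$ and $n/2\le\|g\|_2^2\le2n$. On this event,
$$
\tfrac12\lambda\zeta\le|\langle\mathsf Y^Te,\xi\rangle|\le\tfrac32\lambda\zeta,\qquad n/2\le\|\mathsf Y^Te\|_2^2\le2\lambda^2\zeta+2n .
$$
Hence $\gamma^2\ge\frac1{16}\min\{\zeta,\lambda^2\zeta^2/n\}$ and $|\gamma|\le5\lambda$. We also have $|\gamma|\le\sqrt\zeta$. The bounds on $\zeta$ finish the proof. ∎

### 5.2. Initialization

**Lemma 4.** *With probability at least $0.9$, the matrix from Step 1 satisfies $x^TQx\ge\Omega/10$.*

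*Proof.* Take $h=x$ in (10), and put $L=\|x\|_A$. The margin condition and (8) give $L^2\ge\kappa^2\omega\ge\Omega\ge1000p$.

Let $Z_{ij}=\zeta^{-1}\langle\mathsf Y_1^Ta_i,\mathsf Y_2^Ta_j\rangle$, so that $\mathbb EZ_{ij}=U_{ij}$. Since
$$
\mathbb E\big[\mathsf Y^Ta_i(\mathsf Y^Ta_k)^T\big]=U_{ik}\xi\xi^T+G_{ik}I_n,
$$
independence of the two copies gives
$$
S_{ijkl}:=\mathbb EZ_{ij}Z_{kl}=U_{ik}U_{jl}+\frac{U_{ik}G_{jl}+G_{ik}U_{jl}}{\zeta}+\frac n{\zeta^2}G_{ik}G_{jl}.
$$
By (10), $\|S\|_p\le L^4+4L^2+4\le L^4(1+8/L^2)$. Therefore $\|S\|_p^{p-1}\le1.01L^{4p-4}$.

Put $\bar H=H/\zeta^{p-1}$. Its $p-1$ factors are independent, so $\mathbb E\,x^T\bar Hx=\sum_{i,j}U_{ij}^p=L^{2p}$. Hölder's inequality over quadruples of indices gives
$$
\mathbb E(x^T\bar Hx)^2=\sum U_{ij}U_{kl}S_{ijkl}^{p-1}\le1.01L^{4p},
$$
$$
\mathbb E\|\bar H\|_{\rm HS}^2=\sum G_{ik}G_{jl}S_{ijkl}^{p-1}\le1.01L^{4p-4}.
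$$
By the Chebyshev and Markov inequalities, with probability at least $0.9$ we have both $x^T\bar Hx\ge L^{2p}/2$ and $\|\bar H\|_{\rm HS}\le5L^{2p-2}$. Symmetrizing and taking the positive part cannot decrease the first quantity or increase the second. Thus $x^TQx\ge L^2/10$. ∎

**Lemma 5.** *If $\Lambda:=x^TQx\ge\Omega/10$, then with probability at least $0.9$, Step 2 ends with $\lambda(\mathcal E)\ge\lambda_0$.*

*Proof.* Let $\eta=1/(100\ell)$. Consider a single update $e=[Qy]$, where $y=\gamma x+g$ and $\gamma\ne0$.

The variable $\langle Qy,x\rangle$ is Gaussian with mean $a=\gamma\Lambda$. Whatever its variance, its density on $[-|a|/2,|a|/2]$ is at most $1/(2|a|)$. So its magnitude is at least $\eta|a|$ with probability at least $1-\eta$. Also $Q^2\preceq Q$, which gives $\mathbb E\|Qy\|_2^2\le\gamma^2\Lambda+1$. By Markov's inequality, with probability at least $1-2\eta$,
$$
\langle e,x\rangle^2\ge\frac{\eta^3\gamma^2\Lambda^2}{1+\gamma^2\Lambda}\ge\frac{\eta^3}2\min\{\gamma^2\Lambda^2,\Lambda\}. \tag{11}
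$$

Write $\alpha_k=\langle e_k,x\rangle$ and $\gamma_k=\langle b_k,\xi\rangle$. Inequality (11) bounds $\alpha_{k+1}$ in terms of $\gamma_k$. It also applies to the update of $b_k$, with $(\xi,I_n/\sqrt n)$ in place of $(x,Q)$, and then gives
$$
\gamma_k^2\ge\frac{\eta^3}8\min\{\alpha_k^2,1\}.
$$
Put $B=\eta^3\Lambda/4$. By (8), $B\ge\lambda_0^2\ge3$. Combining the two bounds yields $\alpha_{k+1}^2\ge\min\{B^2\alpha_k^2,B\}$.

With probability at least $1-\eta$, the random start satisfies $\gamma_0^2\ge\eta^2\zeta/n$. Then (11) gives $\alpha_1^2\ge\min\{B^2/\sqrt n,B\}$. By induction, $\alpha_k^2\ge\min\{B^{2k}/\sqrt n,B\}$, and the right side equals $B$ at $k=\lceil\ell\rceil$. The total failure probability is at most $(1+4\lceil\ell\rceil)\eta\le0.1$. ∎

### 5.3. The doubling stage

**Lemma 6.** *Let $\|h\|_A\le L$, where $L^2\ge p$. For independent standard Gaussian vectors $g_r$, put*
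$$
V=\sum_ia_i\prod_{r=1}^{p-1}\langle a_i,h+g_r\rangle,\qquad\bar V=\mathbb EV=\sum_ia_i\langle a_i,h\rangle^{p-1}.
$$
*Then $\mathbb E\|V-\bar V\|_2^2\le2pL^{2p-4}$ and $\mathbb E\langle V-\bar V,h\rangle^2\le2pL^{2p-2}$.*

*Proof.* The covariance of the $i$th and $j$th products is $D_{ij}=(U_{ij}+G_{ij})^{p-1}-U_{ij}^{p-1}$. The two expectations are therefore $\sum G_{ij}D_{ij}$ and $\sum U_{ij}D_{ij}$. Expand $D_{ij}$ by the binomial theorem, and apply Hölder's inequality and (10) to each term. The first sum is at most
$$
(L^2+1)^{p-1}-L^{2p-2}\le L^{2p-2}\big(\exp(p/L^2)-1\big)\le2pL^{2p-4}.
$$
The second is at most $L^2$ times this bound. ∎

The next lemma is the central step of the proof.

**Lemma 7.** *In stage $j$, let $t=\langle b,\xi\rangle x$, and suppose that $|\langle b,\xi\rangle|\le10\lambda_j$. With probability at least $1-Cp^2/\Omega$, one of the following holds:*

(i) *$\langle[v_k],t\rangle\ge R$ for some $k<T$;*

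(ii) *$\|t-u_T\|_A\le L_T$.*

*Proof.* Put $h_k=t-u_k$. Then $\|h_0\|_A\le\|t\|_2\le L_0$. We show that the inequality $\|h_k\|_A\le L_k$ persists unless (i) occurs. The choice of $T$ gives
$$
\lambda_j\sqrt\Omega/80\le L_T\le\lambda_j\sqrt\Omega/40 . \tag{12}
$$
In particular, $L_k^2\ge p$ for all $k\le T$.

Suppose that $\|h_k\|_A\le L_k$, and drop the index $k$. Each fresh copy satisfies $\mathsf Y_rb-u=h+g_r$. By Lemma 6 and Chebyshev's inequality, the bounds
$$
2R\|V-\bar V\|_2\le L^p/8,\qquad|\langle V-\bar V,h\rangle|\le L^p/8 \tag{13}
$$
fail with probability at most $512pR^2/L^4+128p/L^2$. Summing the two geometric series over $k$ and using (12) bounds the total failure probability by
$$
Cp^2\big(R^2/L_T^4+1/L_T^2\big)\le Cp^2/\Omega .
$$
Assume (13) from now on, and put $\Delta=v-u$. Then $\|\Delta\|_2\le2R$ and $\|\Delta\|_A\le L$.

*Case 1: $\langle V,\Delta\rangle\ge L^p/2$.* By (13), $\langle\bar V,\Delta\rangle\ge3L^p/8$. Expand the $p$th power, and bound the terms of order at least two in $\Delta$ by Hölder's inequality:
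$$
\Big\|h-\frac\Delta{4p}\Big\|_A^p\le L^p-\frac14\langle\bar V,\Delta\rangle+L^p\sum_{r\ge2}\binom pr(4p)^{-r}.
$$
The right side is at most
$$
L^p\Big(1-\frac3{32}+\exp(1/4)-\frac54\Big)\le\exp(-1/20)L^p .
$$
Hence $\|h_{k+1}\|_A\le L_{k+1}$.

*Case 2: $\langle V,\Delta\rangle<L^p/2$.* Here $h_{k+1}=h$. If $\|h\|_A\le L_{k+1}$, the induction continues. Otherwise, since $\langle\bar V,h\rangle=\|h\|_A^p$, the second bound in (13) gives
$$
\langle V,t-u\rangle\ge\big(\exp(-1/20)-\tfrac18\big)L^p>\langle V,v-u\rangle+L^p/4 . \tag{14}
$$
Consider the points $v+\epsilon(t-v)$ for $0<\epsilon\le1$. They satisfy the seminorm constraint in (4), because both $v$ and $t$ do. By (14), they have a larger objective value than the maximizer $v$. They must therefore violate the Euclidean constraint:
$$
\|v+\epsilon(t-v)\|_2^2>R^2\ge\|v\|_2^2 . \tag{15}
$$
Letting $\epsilon\to0$ gives $\|v\|_2=R$ and $\langle v,t-v\rangle\ge0$. Thus $\langle v,t\rangle\ge R^2$, which is (i). ∎

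**Remark.** Suppose that $v$ is feasible for (4) but only within $\epsilon L^p/4$ of optimal, where $\epsilon\le1/2$. By (14), inequality (15) still holds for that $\epsilon$. It gives $\langle v,t\rangle\ge R^2-\epsilon\|t-v\|_2^2/2$. For $\epsilon\le(1+\kappa)^{-2}$, we obtain (i) with $R/2$ in place of $R$, which suffices below. A small relative error in (5) is absorbed by the slack in the last step of Section 5.4.

### 5.4. Proof of Theorem 1

Put $\kappa'=\kappa\sqrt{1-\delta^2}$. We claim that, with probability at least $2/3$, a pass satisfies
$$
\lambda(\mathcal E)\ge\min\{\lambda_j,\kappa'\}\quad\text{after $j$ stages, for }j=0,\dots,J. \tag{16}
$$
Lemmas 4 and 5 give the case $j=0$.

Suppose that (16) holds for some $j<J$. Lists only grow, so we may assume that the bound for $j+1$ does not yet hold. Then $\lambda_j\le\lambda(\mathcal E)<2\lambda_j$. By Lemma 2, the selected vector satisfies $\lambda_j/2\le|\langle e,x\rangle|\le2\lambda_j$. Since $\lambda_j<n^{1/4}$, Lemma 3 shows that $\gamma=\langle b,\xi\rangle$ satisfies
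$$
\lambda_j/16\le|\gamma|\le10\lambda_j .
$$
We apply Lemma 7 with $t=\gamma x$.

In case (i), $|\langle[v_k],x\rangle|\ge R/|\gamma|\ge4\lambda_j\ge\lambda_{j+1}$.

In case (ii), $t$ is feasible for (5). Hence $\|\hat t\|_{\mathcal K}\le\|t\|_{\mathcal K}\le\|t\|_2$, where the last inequality uses $z^*\in\mathcal K\cap\mathbb S$. By (12) and the bound $\|t\|_2\ge\lambda_j\kappa/16$,
$$
\|\hat t-t\|_{\mathcal K}\le2\|t\|_2,\qquad\|\hat t-t\|_A\le2L_T<\delta\sqrt\omega\,\|t\|_2 .
$$
If $\|\hat t-t\|_2\ge\delta\|t\|_2$, the first inequality places the unit vector $[\hat t-t]$ in $(2/\delta)\mathcal K$. The second then contradicts the margin condition. Therefore $\|\hat t-t\|_2<\delta\|t\|_2$, and so $|\langle[\hat t\,],x\rangle|\ge\kappa'$.

This proves the induction step. By (8), the total failure probability of a pass is at most
$$
0.2+J\big(n^{-2}+4\exp(-\sqrt n/16)+Cp^2/\Omega\big)\le1/3 .
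$$

Given $\beta$, the passes are independent. With probability at least $1-3^{-\ell}\ge1-1/n$, the merged list therefore satisfies
$$
\lambda(\mathcal E)\ge\min\{\lambda_J,\kappa'\}\ge\lambda_0.
$$
Apply Lemma 2 to the final selection. If $\lambda(\mathcal E)\ge\lambda_J\ge n^{1/4}$, then
$$
\langle\hat e,z^*\rangle^2\ge\frac{\sqrt n}{4\kappa^2}=\frac N{4\theta}\ge\frac1\theta .
$$
If $\lambda(\mathcal E)\ge\kappa'$, then, using also $\lambda(\mathcal E)\le\kappa$,
$$
\langle\hat e,z^*\rangle^2\ge1-\delta^2-\lambda_0/\kappa\ge1-\delta .
$$
The last step holds because $\delta\le1/2$ and, by (8), $\lambda_0/\kappa\le\delta/4$. ∎

### 5.5. Proof of Corollary 1

Split $Y$ into three copies, and use the notation (3) with $N=3$. The first copy follows model (2) with parameter $\theta/3$. Apply Theorem 1 to it. With probability at least $1-C/n$, the quantity $\lambda=|\langle\hat e,x\rangle|$ satisfies
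$$
\sqrt n\min\{\theta/6,1\}\le\lambda^2\le\sqrt n\,\theta/3 .
$$
In particular, $\lambda\ge1$ by (6).

Put $b=[\mathsf Y_2^T\hat e]$. Then $\nu\mathsf Y_3b=az^*+\nu g$, where $a=\nu\kappa\langle b,\xi\rangle$ is independent of $g$. By Lemma 3, $1/102\le|a|\le1$ with probability at least $1-C/n$. On this event $az^*\in\mathcal K$.

Take $\hat z=[\psi(\nu\mathsf Y_3b)]$. The squared projection distance is twice the squared sine of the angle between $\hat z$ and $z^*$, so
$$
\|\hat z\hat z^T-z^*z^{*T}\|_{\rm HS}^2\le2\min\big\{1,\ a^{-2}\|\psi(az^*+\nu g)-az^*\|_2^2\big\}.
$$
Taking expectations proves the claim. ∎

## 6. Proofs of lower bounds and of the dichotomy

### 6.1. Proof of Theorem 2

Write $X=\sqrt\theta\,z\beta^T$ with $z\sim\mu$. For odd $j$, the tensors $M_j=\mathbb EX^{\otimes j}$ and $M_j'=\mathbb E[zz^T\otimes X^{\otimes j}]$ vanish. For even $j$, with $\beta'$ an independent copy of $\beta$,
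$$
\mathbb E\langle\beta,\beta'\rangle^j=(j-1)!!\;n(n+2)\cdots(n+j-2)\le((j-1)!!)^2n^{j/2}\le j!\,n^{j/2}.
$$
Under $\mu\otimes\mu$, the $L^j$ norm of $\langle z,z'\rangle$ is at most $\omega_p$ for $j\le p$. Consequently,
$$
\|M_j\|_{\rm HS}^2\le j!\,\varepsilon^j\quad(j\le p),\qquad\|M_j'\|_{\rm HS}^2\le\omega_p^2\,j!\,\varepsilon^j\quad(j\le p-2). \tag{17}
$$

Let $\|F\|_0$ and $\|F\|_\mu$ be the $L^2$ norms of $F(Y)$ under $\mathbb E_0$ and $\mathbb E_\mu$. For $F$ of degree at most $p$, the Hermite expansion gives
$$
\|F\|_0^2=\sum_j\frac{\|\mathbb E_0\nabla^jF\|_{\rm HS}^2}{j!},\qquad\mathbb E_0\|\nabla^jF\|_{\rm HS}^2\le p^j\|F\|_0^2 . \tag{18}
$$
Taylor's formula gives, for each fixed matrix $w$,
$$
\mathbb E_XF(w+X)=F(w)+\sum_{j=2,4,\dots,p}\frac{\langle\nabla^jF(w),M_j\rangle}{j!}. \tag{19}
$$
For matrix-valued $F$, these statements are applied entrywise.

(a) Average (19) over $w=W$. By the Cauchy–Schwarz inequality, (17) and (18), the difference of the means is at most $(\varepsilon^2+\varepsilon^4+\cdots)^{1/2}\sqrt{\operatorname{Var}_0F}$ in magnitude. Since $\varepsilon\le1/4$, the claim follows.

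(b) Jensen's inequality, applied to the expectation over $X$, and then (17)–(19) give
$$
\|F\|_\mu\ge\|\mathbb E_XF(\,\cdot+X)\|_0\ge\|F\|_0\Big(1-\sum_{j=2,4,\dots}\frac{(p\varepsilon)^{j/2}}{\sqrt{j!}}\Big)\ge\frac12\|F\|_0 .
$$
A second Taylor expansion gives
$$
\mathbb E_\mu\langle F(Y),zz^T\rangle=\sum_{j\le p-2}\frac{\langle\mathbb E_0\nabla^jF,M_j'\rangle}{j!}\le\frac{\omega_p\|F\|_0}{\sqrt{1-\varepsilon^2}}\le\sqrt5\,\omega_p\|F\|_\mu .
$$
The risk is therefore at least $1-2\sqrt5\,\omega_p\|F\|_\mu+\|F\|_\mu^2\ge1-5\omega_p^2$. ∎

### 6.2. Proof of Theorem 3

We use two classical facts.

**(F1)** If the dual of an $m$-dimensional normed space has cotype $q$ with constant $C_q$, then for all vectors $z_i$ and independent standard Gaussian scalars $g_i$,
$$
\mathbb E\Big\|\sum_ig_iz_i\Big\|^2\le\Gamma^2\sum_i\|z_i\|^2,\qquad\Gamma=C\,C_q\,m^{1/2-1/q}\log(2m).
$$
This combines Pisier's logarithmic bound on the $K$-convexity constant [24] with Tomczak-Jaegermann's theorem that the Gaussian cotype 2 constant is determined, up to a constant factor, by $m$ vectors [26].

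**(F2)** (Maurey and Pisier [21].) An infinite-dimensional Banach space with cotype index $q_*$ contains, for every $m$, vectors $\phi_1,\dots,\phi_m$ such that $\|a\|_{q_*}\le\|\sum_ja_j\phi_j\|\le2\|a\|_{q_*}$ for all $a\in\mathbb R^m$.

The support function of $\mathcal K$ is $a\mapsto\rho\|\Phi^*a\|_{\mathcal X^*}$. In particular, the dual of $(\mathbb R^m,\|\cdot\|_{\mathcal K})$ is isometric to a subspace of $\mathcal X^*$.

*Part (a).* Apply (F1) and optimize over $q>2$. This gives a constant $\Gamma=m^{o(1)}$ that depends only on $\mathcal X$ and $m$. Under cotype 2, $\Gamma=O(\log2m)$. Put $\tau_m=\sqrt{10}\,\Gamma$ and $\omega=\omega_2(\mathcal K)$. We may assume that $\omega\le1/10$, since otherwise the claim is trivial.

Let $\mu$ be a finitely supported minimizer in (1) for $p=2$. Its second moment matrix $\Sigma$ satisfies $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|_{\rm HS}=\omega$. Let $v\sim N(0,\Sigma)$. Writing $v$ as a Gaussian sum over the atoms of $\mu$, we obtain
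$$
\mathbb E\|v\|_{\mathcal K}^2\le\Gamma^2,\qquad\mathbb E\,v^T\Sigma v=\omega^2,\qquad\mathbb E\|v\|_2^2=1,\qquad\operatorname{Var}\|v\|_2^2=2\omega^2 .
$$
Hence the event
$$
\big\{\|v\|_{\mathcal K}^2\le5\Gamma^2,\ \ v^T\Sigma v\le5\omega^2,\ \ \|v\|_2^2\ge1/2\big\}
$$
has probability at least $1/2$. Let $\pi$ be the law of $[v]$ given this event. It is supported on $\tau_m\mathcal K\cap\mathbb S$.

For independent $z=[v]$ and $z'=[v']$ drawn from $\pi$, put $r=\langle z,z'\rangle$. Then $|r|\le2|\langle v,v'\rangle|$. Condition on $v$, and remove the conditioning on $v'$ at the cost of a factor two. The inner product $\langle v,v'\rangle$ is then Gaussian with variance at most $5\omega^2$. Since $n\theta^2\omega^2\le1/100$,
$$
\mathbb E\big[r^2\exp(n\theta^2r^2)\big]\le2\,\mathbb E\big[20\omega^2g_1^2\exp(g_1^2/5)\big]\le C\omega^2 .
$$

Let $\mathcal L_z$ be the likelihood ratio of model (2) with respect to pure noise. A Gaussian integral gives
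$$
\mathbb E_0\mathcal L_z\mathcal L_{z'}=(1-\theta^2r^2)^{-n/2}\le\exp(n\theta^2r^2),
$$
where the inequality uses $\theta\le1/2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_\pi\langle\tilde e,z\rangle^2=\mathbb E_0\Big\langle\tilde e\tilde e^T,\int zz^T\mathcal L_z\,d\pi(z)\Big\rangle\le\big(\mathbb E[r^2\exp(n\theta^2r^2)]\big)^{1/2}\le C\omega .
$$

*Part (b).* Take $\phi_1,\dots,\phi_m\in\mathcal X^*$ from (F2), and define $\Phi f=(\phi_j(f))_{j\le m}$. Let $q\in[1,2)$ be conjugate to $q_*$, so that $1/q-1/2=1/\chi$. Comparing support functions gives
$$
\rho B_q^m\subset\mathcal K\subset2\rho B_q^m,
$$
where $B_q^m$ is the unit ball of $\ell_q^m$. Choose $k=\lceil\sqrt m\rceil$ and $\rho=k^{1/\chi}$. Then $\mathcal K$ contains all $k$-flat vectors, and (7) gives $\omega_p(\mathcal K)\le2p/\sqrt m$.

Now let $z^*\in\tau\mathcal K\cap\mathbb S$, and put $k'=\min\{m,\lceil(8\tau)^\chi k\rceil\}$. If $k'<m$, the part of $z^*$ outside its $k'$ largest entries has Euclidean norm at most $(k')^{-1/\chi}\|z^*\|_q\le1/4$. Thus in all cases some $k'$-sparse unit vector has squared correlation at least $15/16$ with $z^*$.

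Let $\tilde e$ maximize $\|Y^Te\|_2^2/n$ over $k'$-sparse unit vectors. Apply (9) on a $1/4$-net of the sphere of each support, and take a union bound. This shows that if $n\theta^2\ge Ck'\log(em)$, then with probability at least $1-1/m$,
$$
\big|\|Y^Te\|_2^2/n-1-\theta\langle e,z^*\rangle^2\big|\le\theta/8
$$
for all $k'$-sparse unit vectors $e$. On this event, $\langle\tilde e,z^*\rangle^2\ge15/16-1/4\ge1/2$. ∎

## 7. Discussion

For a component in any symmetric convex body, a single variational problem supplies both a hard prior and the input to a matching estimator. The ellipsoidal and sparse thresholds are two evaluations of the same quantity. Up to the logarithmic factors and dilations described above, the critical values are as follows.

| Constraint | Critical value of $n\theta^2$ |
|---|---|
| Hilbert ball, $\hat\mu_j\asymp j^{-2\alpha}$ | $\min\{\rho^{1/\alpha},m\}$ |
| Symmetric norm with largest flat support $k$ | $\min\{k^2,m\}$ |
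| General body, time $m^{O(p)}$ against degree $p$ | $\omega_p(\mathcal K)^{-2}$ |

The results have several limitations. Theorem 2 is an unconditional statement about polynomials, and is only evidence of hardness for other efficient algorithms. The optimal frame is precomputed, and we give no general method for finding it. The factors lost in Theorem 1 are too large to identify sharp constants or subexponential trade-offs. Above the threshold, Corollary 1 passes the problem to regression, which can itself be hard for some bodies [23]. Finally, we have treated one component in Gaussian noise. An extension to several components would need a form of deflation that does not enlarge the constraint too quickly.
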